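# Boundary Mass and the Computational Limits of Generalized Lee Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semenova (2020) estimates generalized Lee bounds at the root-$N$ rate when a logistic selection equation has sparsity $N^a$ with $a<1/4$. She allows a positive share of subjects to lie on the boundary, where treatment does not affect selection. This paper shows that, under the planted clique conjecture, this share makes the exponent $1/4$ optimal for polynomial-time estimators. The result is a worst-case statement over approximately sparse models with bounded regressors that satisfy her margin condition. If the boundary has mass at most $N^{-b}$, the polynomial-time threshold is exactly $\min\{1/4+b/2,\,3/8\}$. The barrier is computational, since exhaustive search handles every $a<3/8$ at any boundary mass. I also find the optimal polynomial-time convergence exponent for every margin exponent and every $a<1/2$. The positive results use a known propensity score, regular bounded outcomes, and outcome quantiles estimated at rate $o(N^{-1/4})$.

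## 1 Introduction

A training program can change who is employed, and wages are recorded only for the employed. Lee (2009) bounds the wage effect for the always-takers, who would work in either arm, assuming that treatment moves everyone's selection in one direction. Semenova (2020) lets the direction depend on covariates. Her estimator sorts subjects into three groups: those helped into the sample, those pushed out of it, and those on the boundary, whose selection does not respond. Her theory allows the third group to have any size.

The sorting step is demanding in high dimensions. If the selection equation has $k$ relevant regressors out of $p$, her Example 1′ requires
$$k^2\log^2N\,\log p=o(N^{1/2}).\tag{1.1}$$
Thus $k$ must be below $N^{1/4}$, whereas debiased estimators of smooth functionals typically tolerate $k$ close to $N^{1/2}$. Condition (1.1) comes from a sup-norm bound on the Lasso, so one might expect a better first stage to remove it.

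This paper shows that the possibility of removing it depends on the boundary. Let $\omega$ bound the boundary mass, and let $k=N^a$ with $a<1/2$. Consider approximately sparse selection equations with bounded regressors, under Semenova's margin condition and with an adequate quantile first stage. Under the planted clique conjecture, the best worst-case error attainable in polynomial time is
$$N^{-1/2}+(k/N)^{4/5}+\omega^{1/3}(k/N)^{2/3},\tag{1.2}$$
up to arbitrarily small powers of $N$. An estimator that uses exhaustive search removes the last term. The table lists the resulting sparsity ranges for root-$N$ inference.

| | $\omega=0$ | $\omega=N^{-b}$ | fixed $\omega>0$ |
|---|---|---|---|
| Semenova (2020), sufficient | $a<1/4$ | $a<1/4$ | $a<1/4$ |
| Polynomial time, sharp under the conjecture | $a<3/8$ | $a<\min\{\frac14+\frac b2,\frac38\}$ | $a<1/4$ |
| Exhaustive search, sufficient | $a<3/8$ | $a<3/8$ | $a<3/8$ |

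When the boundary is small, few subjects are difficult to sort, and refitting the selection equation on them improves the sorting. When the boundary is large, a small group that responds to treatment can hide among many subjects who do not. I construct experiments in which detecting that group would detect a planted clique. The same construction limits confidence regions and tests of Lee's unconditional monotonicity.

**Literature review.** The closest results are sufficient conditions for root-$N$ inference on functionals with a kink. Semenova (2020, 2023) assumes a sup-norm first-stage rate $o(N^{-1/4})$ or slightly faster. Luedtke and van der Laan (2016) and Whitehouse et al. (2026) allow non-responders and work with mean square rates. With margin exponent one, the latter paper needs the rate $o(N^{-3/8})$, which for the Lasso again means $a<1/4$. Heiler, Kaufmann and Veliyev (2024) show that boundary mass makes sharp Lee bounds irregular, and propose smooth outer bounds. Semenova, Khandamiryan and Korobka (2026) drop monotonicity and obtain efficient estimators under first-stage rate conditions. Abramovich and Grinshtein (2019) obtain the exponent $2/3$ in (1.2) as an upper bound for sparse logistic classification. To my knowledge, it has not been shown before that boundary mass creates a computational barrier, or how that barrier varies with the mass.

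The tools have several sources. Refitting in shrinking bands comes from margin-based learning (Balcan, Broder and Zhang, 2007; Awasthi, Balcan and Long, 2017; Zhang, 2018). The exhaustive estimator combines multiaccuracy constraints (Hébert-Johnson et al., 2018) with Maurey's sampling argument (Pisier, 1981). The use of planted clique for statistical lower bounds follows Berthet and Rigollet (2013) and Ma and Wu (2015). My reduction adapts the rejection kernels, rotations and Gaussian cloning of Brennan, Bresler and Huleihel (2018) and Brennan and Bresler (2020).

Section 2 recalls the bounds, Section 3 describes the estimators, and Section 4 states the assumptions and results. Appendix A contains the proofs.

## 2 Bounds under conditional monotonicity

### 2.1 Overview of Semenova (2020)'s results

The data are $N$ independent copies of $(D,X,S,SY)$, where $D$ is treatment and $S$ indicates that the outcome $Y$ is observed. Treatment is independent of the potential outcomes and potential selection indicators given $X$. Write
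$$\mu_d(x)=\Pr(D=d\mid X=x),\qquad s_d(x)=\Pr(S=1\mid D=d,X=x),\qquad \tau=s_1-s_0 .$$
Conditional monotonicity says that, at each $x$, either $S(1)\ge S(0)$ a.s. or $S(1)\le S(0)$ a.s. The boundary is $\{\tau=0\}$. The always-takers' share is $\pi_{AT}=\mathbb E\min(s_0,s_1)$, and the defiers' share is $\mathbb E\tau_-$, where $\tau_-=\max(-\tau,0)$.

Let $Q^d(\cdot,x)$ be the quantile function of $Y$ given $D=d,S=1,X=x$. Its values at $0$ and $1$ are the endpoints of the support. Define the cutoffs
$$q^+(x)=Q^1\big((1-s_0/s_1)_+,x\big),\qquad q^-(x)=Q^0\big(\min(s_1/s_0,1),x\big).\tag{2.1}$$
The conditional upper bound $\beta_U(x)$ is the mean treated outcome above $q^+(x)$ minus the mean control outcome below $q^-(x)$. The sharp upper bound on the always-takers' average effect is
$$\beta_U=\mathbb E\,\nu(X)/\pi_{AT},\qquad \nu(x)=\beta_U(x)\min(s_0(x),s_1(x)).$$
The lower bound $\beta_L$ and its estimator are obtained by applying every construction to $-Y$ and changing sign.

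### 2.2 Debiased moment functions

Put $W_d=1\{D=d\}/\mu_d(X)$. For a label $\lambda\in\{+,-,0\}$, Semenova's moment functions simplify to
$$
g_U=\begin{cases}
W_1S(Y-q^+)_+-W_0S(Y-q^+)+q^+s_0(W_1-W_0),&\lambda=+,\\
W_1S(Y-q^-)+W_0S(q^--Y)_++q^-s_1(W_1-W_0),&\lambda=-,\\
(W_1-W_0)SY,&\lambda=0,
\end{cases}\tag{2.2}
$$
and $g_D=s_d+W_d(S-s_d)$, where $d=0$ if $\lambda=+$ and $d=1$ otherwise. At the true label $\lambda=\operatorname{sgn}\tau(X)$, their means are $\mathbb E\nu(X)$ and $\pi_{AT}$.

## 3 Overview of Estimation and Inference

The estimators below keep (2.2) and change only the labels.

### 3.1 First-stage estimators

Let $B=B(X)\in\mathbb R^p$ be the regressors, $\Lambda$ the logistic CDF, and $L=\lceil\log N\rceil$. The estimators take as inputs a margin exponent $\alpha>0$ and bounds on the sparsity and the boundary mass:
$$k=\lceil N^a\rceil,\quad 0<a<\tfrac12,\qquad\qquad \omega=\omega_0N^{-b},\quad 0<\omega_0\le1,\quad 0\le b\le\infty .$$
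The value $b=\infty$ means $\omega=0$. Set $z=k/N$ and
$$\rho_0=z^{2/(4+\alpha)},\qquad \rho=\max\{\rho_0,\ (z\sqrt\omega)^{1/(2+\alpha)}\},\qquad w=\max(\omega,\rho^\alpha).$$
These quantities satisfy
$$\rho^{2+\alpha}=z\sqrt w.\tag{3.1}$$

Split the data into two halves, and call one the training sample. Write $\mathbb E_n$ for the average over the subsample in use. The logistic loss in arm $d$ is
$$\mathbb E_n1\{D=d\}\big[\log(1+e^{B'\gamma})-SB'\gamma\big].$$
On half of the training sample, let $\tilde\gamma^d$ minimize this loss plus $2LN^{-1/2}\|\gamma\|_1$. Define
$$\tilde s_d=\Lambda(B'\tilde\gamma^d),\qquad R=kL^2/\sqrt N,\qquad \mathcal B_d=\{\gamma:\|\gamma-\tilde\gamma^d\|_1\le R\}.$$

**Algorithm 1 (Localized labels).** Let $v_j=2^{-j}$, and let $J$ be the largest integer with $v_J\ge L^3\rho$. Divide the unused training observations into $J$ equal folds. Let $A_1$ be the whole covariate space. For $j=1,\dots,J$:

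1. For each $d$, minimize the logistic loss over $\mathcal B_d$, using only observations of fold $j$ with $X\in A_j$. Let $\hat\tau_j$ be the difference of the two fitted probabilities.
2. Give the label $\operatorname{sgn}\hat\tau_j(x)$ to each $x\in A_j$ with $|\hat\tau_j(x)|>v_j$. Let $A_{j+1}$ be the rest of $A_j$.

Give the label $0$ to $A_{J+1}$.

Algorithm 1 solves $O(\log N)$ convex programs and runs in polynomial time. The next algorithm checks exponentially many constraints. Let $\mathcal A_t$ consist of the sets
$$\Big\{x:\sum_{i=1}^te_iB_{j_i}(x)>6\sqrt{tL}\Big\},\qquad e_i\in\{-1,0,1\},\quad 1\le j_i\le p.$$

**Algorithm 2 (Exhaustive labels).** Use the training sample, of size $n$, and put $P_n^d(A)=\mathbb E_n1\{D=d,X\in A\}$.

1. For each $d$, find $\hat\gamma^d\in\mathcal B_d$ such that, for all $t\le N$ and $A\in\mathcal A_t$,
$$\big|\mathbb E_n1\{D=d,X\in A\}(S-\Lambda(B'\hat\gamma^d))\big|\le\sqrt z\,P_n^d(A)+L\sqrt{tP_n^d(A)/n}.\tag{3.2}$$
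If there is no solution, use $\tilde\gamma^d$.
2. Put $\hat\tau=\Lambda(B'\hat\gamma^1)-\Lambda(B'\hat\gamma^0)$. Use the label $\operatorname{sgn}\hat\tau$ where $|\hat\tau|>L^3\rho_0$, and $0$ elsewhere.

### 3.2 The estimator of the bounds

Fit quantile functions $\hat Q^d$ on the training sample. Obtain $\hat q^\pm$ by substituting $\hat Q^d$ and $\tilde s_d$ into (2.1). Evaluate $g_U$ and $g_D$ on the other half, using $\hat q^\pm$, $\tilde s_d$ and the fitted labels. Then exchange the halves, as in Chernozhukov et al. (2018). The estimator $\hat\beta_U$ is the ratio of the two full-sample averages.

## 4 Asymptotic Theory

### 4.1 Assumptions

Fix a constant $C_0\ge\max(10,5^\alpha)$.

**Assumption 1 (Overlap and outcomes).** The propensity score is known, and $\mu_d,s_d\in[1/C_0,1-1/C_0]$. Given $D=d,S=1,X=x$, the outcome is supported on an interval in $[-C_0,C_0]$, on which its density lies in $[1/C_0,C_0]$.

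**Assumption 2 (Approximately sparse selection).** The regressors satisfy $\|B\|_\infty\le1$, $p\le N^{C_0}$ and $\lambda_{\min}(\mathbb EBB')\ge1/C_0$. For $d=0,1$,
$$s_d(x)=\Lambda(B(x)'\gamma^d)+r_d(x),\qquad\|\gamma^d\|_0\le k,\qquad\sup_x|r_d(x)|\le\sqrt{k/N}.$$

This is a tighter restriction on $r_d$ than that of Semenova's Example 1′, which allows a root mean square error of order $k\sqrt{\log p/N}$.

**Assumption 3 (Margin and boundary mass).** $\Pr(\tau(X)=0)\le\omega$, and $\Pr(0<|\tau(X)|\le v)\le C_0v^\alpha$ for all $v>0$.

Semenova's setting is $\alpha=1$ and $\omega=1$. Let $\mathcal P_N$ be the set of laws satisfying Assumptions 1–3. Let $\mathcal P_N^0\subset\mathcal P_N$ consist of those with $\|\gamma^d\|_0\le1$, $r_d=0$ and $\tau\ge0$. In this subclass, selection is exactly logistic in one regressor and unconditional monotonicity holds.

**Assumption 4 (Quantile first stage).** The functions $\hat Q^d$ are computable in polynomial time and bounded by $C_0$. At each fitted level $\hat u(x)$ used in Section 3.2,
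$$\|\hat Q^d(\hat u(X),X)-Q^d(\hat u(X),X)\|_{L_2(P)}=o_P(N^{-1/4}).$$

Only the positive results use Assumption 4. It holds trivially when the outcome distributions are known, as they are in the hard instances below.

**Hypothesis PC (Planted clique).** Fix any $\delta\in(0,1/2)$. Consider testing the random graph $G(V,1/2)$ against the same graph with a clique planted on $\lfloor V^{1/2-\delta}\rfloor$ uniformly chosen vertices. For every randomized polynomial-time test, the sum of the two error probabilities has limit superior at least $2/3$ as $V\to\infty$.

This is a standard unproved conjecture; see Ma and Wu (2015) and Gao, Ma and Zhou (2017). Known polynomial-time algorithms need cliques of order $\sqrt V$ (see Kunisky and Mao, 2026).

### 4.2 Main Results

Define
$$a^*=\min\Big\{\frac{\alpha}{2+2\alpha}+\frac b2,\ \frac{3\alpha}{4+4\alpha}\Big\}.$$
If $a<a^*$, then $\rho^{1+\alpha}$ is smaller than $N^{-1/2}$ by a power of $N$. If $a\ge a^*$, then $\rho^{1+\alpha}\gtrsim N^{-1/2}$.

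**Theorem 1 (Polynomial-time estimator).** *Take any sequence of laws in $\mathcal P_N$ along which Assumption 4 holds, and use Algorithm 1. For a constant $C$,*
$$|\hat\beta_L-\beta_L|+|\hat\beta_U-\beta_U|=O_P\big(N^{-1/2}+\rho^{1+\alpha}\log^CN\big).$$
*If $a<a^*$, then, with the moment functions at their true arguments,*
$$\sqrt N(\hat\beta_U-\beta_U)=\frac1{\sqrt N}\sum_{i=1}^N\frac{g_{U,i}-\beta_Ug_{D,i}}{\pi_{AT}}+o_P(1),\tag{4.1}$$
*and likewise for $\beta_L$.*

The summands in (4.1) are bounded and coincide with Semenova's influence function. Whenever their covariance matrix converges, the estimator therefore has the Gaussian limit of her Theorem 1.

The next theorem is the main result.

**Theorem 2 (Computational lower bound).** *Assume Hypothesis PC, $p\ge N^2$ and $a^*\le a<1/2$. Fix $\epsilon_0>0$ and put $\Delta=\rho^{1+\alpha}N^{-\epsilon_0}$. There are explicit numbers $\beta_N^0$ such that no randomized polynomial-time test of*
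$$H_0:\ P\in\mathcal P^0_N,\ \ \beta_U=\beta^0_N\qquad\text{against}\qquad H_1:\ P\in\mathcal P_N,\ \ \beta_U\ge\beta_N^0+\Delta,\ \ \mathbb E\tau_-\ge\Delta$$
*has both worst-case error probabilities at most $1/4$ for all large $N$.*

*This remains true if $\mu_1=s_0=1/2$, the outcomes are known to be uniform on $[0,1]$, the covariate distribution is known, and the off-diagonal entries of $\mathbb EBB'$ are $O(1/(k\log N))$.*

**Corollary 1 (Estimation and inference).** *Assume Hypothesis PC and $p\ge N^2$, and fix $\epsilon_0>0$.*

1. *For every $a<1/2$ and every polynomial-time estimator $\hat\beta$, for infinitely many $N$,*
$$\sup_{P\in\mathcal P_N}P\Big(|\hat\beta-\beta_U|>N^{-\epsilon_0}(N^{-1/2}+\rho^{1+\alpha})\Big)>\tfrac14 .$$
2. *Let $a^*\le a<1/2$. Suppose a polynomial-time upper confidence limit $\hat U$ satisfies $P(\hat U\ge\beta_U)\ge3/4$ throughout $\mathcal P_N$ for all large $N$. Then, for infinitely many $N$, some $P\in\mathcal P_N^0$ has $P(\hat U\ge\beta_U+\Delta)>1/4$.*

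Theorem 1 and part 1 match. Under their assumptions, the optimal polynomial-time convergence exponent is
$$\min\Big\{\frac12,\ \frac{2(1+\alpha)(1-a)}{4+\alpha},\ \frac{(1+\alpha)(1-a+b/2)}{2+\alpha}\Big\},$$
which gives (1.2) at $\alpha=1$. Part 2 shows that a uniformly valid confidence region pays this price even at laws where only one regressor matters. Theorem 2 also shows that a polynomial-time test of unconditional monotonicity can miss a defiers' share of size $\Delta$.

**Theorem 3 (Exhaustive search).** *Take any sequence of laws in $\mathcal P_N$ along which Assumption 4 holds, and use Algorithm 2. Whatever the value of $\omega$,*
$$|\hat\beta_L-\beta_L|+|\hat\beta_U-\beta_U|=O_P\big(N^{-1/2}+\rho_0^{1+\alpha}\log^CN\big).$$
*If $a<3\alpha/(4+4\alpha)$, then (4.1) holds.*

In Semenova's setting, root-$N$ inference is thus possible for $1/4<a<3/8$, but under Hypothesis PC it cannot be carried out in polynomial time.

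**Remark 4.1 (Scope).** The lower bound is a worst-case statement over laws that vary with $N$. Its alternatives have a nonzero approximation error, of uniform size $o(\sqrt{k/N})$. Hardness for exactly sparse models is not proved here. I do not settle root-$N$ estimability at $a=a^*$, and I make no optimality claim for Theorem 3.

**Conclusion.** Subjects on the boundary need no trimming, yet their share determines how complex a selection equation can be handled in polynomial time. When that share is a fixed positive number, improving the exponent in (1.1) over $\mathcal P_N$ in polynomial time would refute the planted clique conjecture. When it is polynomially small, localized refitting improves the exponent by as much as the conjecture allows.

## Appendix A. Proofs

Constants $c,C$ may depend on $C_0,\alpha,a,b,\omega_0$, and $N$ is large. "With high probability" (w.h.p.) means with probability tending to one. I repeatedly use that a union of polynomially many events of probability $e^{-cL^2}$ is negligible. Since $a<1/2$, we have $R=o(1)$ and $zL^C=o(N^{-1/2})$.

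### A.1 Technical Lemmas

The first lemma is a standard Lasso bound (compare van de Geer, 2008).

**Lemma A.1 (Pilot).** *Under Assumptions 1–2, w.h.p. $\gamma^d\in\mathcal B_d$ and $\mathbb E_X(\tilde s_d-s_d)^2\le CL^2z$.*

*Proof.* Put $\lambda_0=L/\sqrt N$. By Hoeffding's inequality, w.h.p. every entry of
$$\mathbb E_n1\{D=d\}(S-s_d)B\qquad\text{and}\qquad(\mathbb E_n-\mathbb E)1\{D=d\}BB'$$
is at most $\lambda_0$ in absolute value. Let $F(\delta)=\mathbb E1\{D=d\}(B'\delta)^2$, and let $F_n$ be its sample version.

Suppose $\|\delta\|_1\le1$ and the penalized loss at $\gamma^d+\delta$ is no larger than at $\gamma^d$. Overlap bounds $B'\gamma^d$, so the logistic curvature between the two indices is bounded below. Using $|r_d|\le\sqrt z$ and
$$\|\gamma^d+\delta\|_1-\|\gamma^d\|_1\ge\|\delta\|_1-2\sqrt k\|\delta\|_2,$$
we obtain, for some $c\le1/2$,
$$cF_n(\delta)+\lambda_0\|\delta\|_1\le4\lambda_0\sqrt k\|\delta\|_2+Cz.$$
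Also $F_n(\delta)\ge F(\delta)-\lambda_0\|\delta\|_1$ and $F(\delta)\ge\|\delta\|_2^2/C_0^2$. Hence $F(\delta)\le CL^2z$ and $\|\delta\|_1\le CkL/\sqrt N\le R<1$. By convexity, no minimizer has $\|\delta\|_1>1$. ∎

For a labeling $\lambda(\cdot)$, define
$$\mathcal E=\mathbb E_X|\tau|1\{\lambda\ne\operatorname{sgn}\tau\},\qquad\mathcal M={\Pr}_X(\lambda\ne\operatorname{sgn}\tau).$$
With cross-fitting, take the larger value over the two halves.

**Lemma A.2 (Second stage).** *Under Assumptions 1, 2 and 4, suppose $\mathcal M=o_P(1)$. Then (4.1) holds with an additional remainder $O_P(\sqrt N\,\mathcal E)$, and likewise for $\beta_L$.*

*Proof.* **Step 1. Cutoffs.** The maps $Q^d(\cdot,x)$ are $C_0$-Lipschitz. W.h.p. $\tilde s_d$ is uniformly within $o(1)$ of $s_d$. Lemma A.1 and Assumption 4 therefore give $\mathbb E_X(\hat q^\pm-q^\pm)^2=o_P(N^{-1/2})$.

**Step 2. Bias.** Fix $x$, and let $Y_d$ have quantile function $Q^d(\cdot,x)$. Let $\nu^+(q),\nu^-(q),\nu^0$ be the conditional means of the three lines of (2.2) at cutoff $q$. They do not depend on the fitted selection probabilities, because $\mathbb E[W_1-W_0\mid X]=0$. Direct calculation gives
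$$\nu^+(q)-\nu^0=s_1\mathbb E(q-Y_1)_+-\tau q,\qquad\nu^-(q)-\nu^0=s_0\mathbb E(Y_0-q)_+-\tau q.$$

Suppose $\tau\ge0$. Then $\nu=\nu^+(q^+)$ and $s_1\Pr(Y_1\le q^+)=\tau$, so $|\nu-\nu^0|\le C\tau$. The derivative of $\nu^+$ is Lipschitz and vanishes at $q^+$, so $|\nu^+(q)-\nu|\le C(q-q^+)^2$. The cutoff $q^-$ is the upper endpoint of $Y_0$, so $|\nu^-(q)-\nu^0|\le C(q-q^-)^2+C\tau$ for $|q|\le C_0$. The case $\tau\le0$ is symmetric.

The conditional bias of the fitted $g_U$ is thus at most
$$C(\hat q^+-q^+)^2+C(\hat q^--q^-)^2+C|\tau|1\{\lambda\ne\operatorname{sgn}\tau\}.$$
The fitted $g_D$ has conditional mean $s_0$ or $s_1$, so its bias is at most $|\tau|1\{\lambda\ne\operatorname{sgn}\tau\}$.

**Step 3. Variance.** For each label, the moment functions are bounded and Lipschitz in the cutoff and the selection probabilities. The mean square distance between fitted and true moment functions is therefore at most $C\mathcal M+o_P(1)=o_P(1)$. By Chebyshev's inequality given the training sample, each fitted average differs from the true one by $O(\mathcal E)+o_P(N^{-1/2})$. Since $\pi_{AT}\ge1/C_0$ and $\mathcal E\le\mathcal M$, linearizing the ratio completes the proof. ∎

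### A.2 Proof of Theorem 1

Work on the event of Lemma A.1. Write $P(A)=\Pr_X(X\in A)$, $\bar\rho=L^3\rho$ and $e_j=\mathbb E_X1_{A_j}(\hat\tau_j-\tau)^2$. Note that $J\le CL$, so each fold has size $n\ge cN/L$.

**Step 1. One refit.** Condition on the pilot and the earlier folds. For $\gamma^d+\delta\in\mathcal B_d$, we have $\|\delta\|_1\le2R$. By curvature and $|r_d|\le\sqrt z$, the population loss restricted to $A_j$ exceeds its value at $\gamma^d$ by at least
$$c\,\mathbb E1_{A_j}(B'\delta)^2-CzP(A_j).$$
The logistic loss is 1-Lipschitz in the index. Symmetrization, contraction and the maximal inequality for $p$ Rademacher sums bound the expected uniform deviation of the empirical excess loss from its mean by
$$CR\sqrt{P(A_j)\log(2p)/n}\le CL^3z\sqrt{P(A_j)}.$$
Apply Markov's inequality at level $L^{-2}$ to each of the $2J$ fits. Then w.h.p.
$$e_j\le L^6z\sqrt{P(A_j)},\qquad j=1,\dots,J.\tag{A.1}$$
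Solving all convex programs to accuracy $N^{-3}$ does not affect the bounds below, since $\rho^{2+\alpha}\ge z^2\ge N^{-2}$.

**Step 2. The bands shrink.** The function $v^{\alpha}/\sqrt{\omega+v^\alpha}$ is increasing. Hence (3.1) implies
$$L^6z\sqrt{\omega+v^\alpha}\le2v^{2+\alpha}\qquad\text{for }v\ge\bar\rho.\tag{A.2}$$
Choose $C_1$ with $2^{-\alpha}C_1\ge2^\alpha C_0+2\sqrt{C_1}$. I claim that $P(A_j)\le C_1(\omega+v_j^\alpha)$. This holds for $j=1$. If it holds for $j$, then (A.1) and (A.2) give
$$P(A_{j+1})\le P(|\tau|\le2v_j)+e_j/v_j^2\le\omega+(2^\alpha C_0+2\sqrt{C_1})v_j^\alpha\le C_1(\omega+v_{j+1}^\alpha).$$

**Step 3. Labeling errors.** A point mislabeled in round $j$ has $|\hat\tau_j-\tau|\ge\max(v_j,|\tau|)$. A mislabeled point of $A_{J+1}$ has either $0<|\tau|\le2v_J$ or $|\hat\tau_J-\tau|\ge|\tau|/2>v_J$. Therefore
$$\mathcal E\le C\bar\rho^{1+\alpha}+C\sum_je_j/v_j,\qquad\mathcal M\le C\bar\rho^{\alpha}+C\sum_je_j/v_j^2.$$
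For $i=1,2$, Step 2 gives $e_j/v_j^i\le CL^6z(\sqrt\omega\,v_j^{-i}+v_j^{\alpha/2-i})$. Each term is monotone in $v_j\in[\bar\rho,1]$. Evaluating at the endpoints and using (A.2) gives
$$e_j/v_j^i\le C(\bar\rho^{2+\alpha-i}+L^6z).$$
Thus $\mathcal E\le CL\bar\rho^{1+\alpha}+o(N^{-1/2})$ and $\mathcal M=o(1)$. Apply Lemma A.2. ∎

### A.3 Proof of Theorem 2

The proof converts a graph into a sample of size $N$. A graph without a planted clique yields a law in $H_0$, and a graph with one yields a law in $H_1$.

**Step 1. Parameters.** Put $h=k\sqrt w=N\rho^{2+\alpha}$. Since $\rho^{1+\alpha}\gtrsim N^{-1/2}$,
$$k\ge h\gtrsim\sqrt N\rho\gtrsim N^{\alpha/(2+2\alpha)}.$$
Hence $h\asymp N^{a_1}$ for some $0<a_1\le a$, and $k^2/(N\rho^2)\gtrsim1$. Let $m=\lfloor a/a_1\rfloor+1$. Choose $\epsilon>0$ so small that, with $\eta=\epsilon/(2\alpha)$,
$$m(a_1-\epsilon)>a,\qquad2\epsilon+\eta<\epsilon_0.$$
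Let $\ell\in\{1,4,16,\dots\}$ be of order $k^2/(N\rho^2)$, and set
$$n=\ell\lceil h^2/\ell\rceil,\qquad u=\rho N^{-\eta}.$$

Given a graph on $V$ vertices, take $N=\lceil V^{1/(2a_1+\epsilon)}\rceil$. Use $\delta=\epsilon/(4a_1+2\epsilon)$ in Hypothesis PC. Then $V\asymp h^2N^\epsilon$, and the clique contains a fraction $\theta\asymp N^{-\epsilon}/h$ of the vertices. By (3.1),
$$w\ell\theta\asymp\rho^\alpha N^{-\epsilon}=o(u^\alpha),\qquad u\sqrt\ell\asymp N^{-\eta}k/\sqrt N.\tag{A.3}$$
In particular, $\ell\theta\lesssim N^{-\epsilon}$, $\ell\lesssim h$ and $n\asymp h^2$. Also $n^m=o(N^2)$, because $ma_1\le2a<1$.

Define a mass $w'$ and an offset $v_0$ as follows.

- If $\omega\ge\rho^\alpha$, let $w'=\omega/2$ and $v_0=0$.
- If $\omega<\rho^\alpha$, let $w'=wN^{-\epsilon}$ and $v_0=u/2$.

**Step 2. A sign matrix.** Select $n$ row vertices and $m$ groups of $n$ column vertices, all distinct. Code edges as $1$ and non-edges as $-1$. This gives $n\times n$ matrices $M^1,\dots,M^m$ with common rows.

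For $t$ draws from a two-colour urn with $V$ balls, the colour sequences under sampling with and without replacement are within $4t/V$ in total variation (Diaconis and Freedman, 1980, Theorem 4). Since $n/V\to0$, we may assume in the planted case that the selected vertices belong to the clique independently with probability $\theta$. Let $K_l$ be the set of clique columns of $M^l$.

**Step 3. A noisy indicator of the clique rows.** Let $\phi$ be the standard normal density, and put
$$f(y)=\min\Big\{1,\frac{\phi(y-1/L)}{2\phi(y)}\Big\}.$$
For each row $r$, draw $\zeta_r\sim N(0,1)$. Keep the row with probability $f(\zeta_r)$. Otherwise replace it, in all $m$ matrices, by fresh uniform signs. Let $\mathcal I$ be the set of clique rows that are kept. From now on $M$ denotes the modified matrices.

Without a clique, $\mathcal I=\emptyset$ and $\zeta$ is independent of $M$. With a clique, the pair $(1\{r\in\mathcal I\},\zeta_r)$ has sub-densities $\theta f\phi$ and $(1-\theta f)\phi$. Compare these with $\frac\theta2\phi(\cdot-1/L)$ and $(1-\frac\theta2)\phi$. The first components agree for $y\le L\log2$, so the squared Hellinger distance is at most $e^{-cL^2}+\theta^2$. Moreover, $n\theta^2\to0$.

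Given $\mathcal I$ and the sets $K_l$, the matrices are independent of $\zeta$. Up to $o(1)$ in total variation, the following description therefore applies in the planted case.

- Rows belong to $\mathcal I$ independently with probability $\theta/2$.
- The entries of $M^l$ equal $1$ on $\mathcal I\times K_l$, and are independent uniform signs elsewhere.
- Given all of these, $\zeta\sim N(1_{\mathcal I}/L,\mathrm{Id})$.

**Step 4. The experiment.** For $i=(i_1,\dots,i_m)\in[n]^m$, let $T_{ri}=\prod_lM^l_{ri_l}$. Let $H$ be the $n\times n$ block-diagonal matrix whose blocks are $\ell\times\ell$ Hadamard matrices with entries $\pm1$. Thus $H/\sqrt\ell$ is orthogonal. Put
$$\tilde T=HT/(L\sqrt\ell),\qquad\xi=H1_{\mathcal I}\in\mathbb Z^n.$$
Take $p-1$ columns of a Hadamard matrix of order between $p$ and $2p$. Multiply each column by an independent sign, drawn once, and call the result $\tilde H$.

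The covariate $X$ records a type, a uniformly chosen row $r$ of the relevant matrix, and a uniform sign $e$. The first regressor is listed separately, and zeros pad the vector to length $p$.

| Type | Probability | Regressors $B$ | $s_1$ |
|---|---|---|---|
| ordinary | $1-w'$ | $(1,\ e\tilde H_r)$ | $\Lambda(1)$ |
| special | $w'$ | $(v_0,\ e\tilde T_r,\ 0)$ | $\Lambda(v_0+eu\xi_r)$ |

Set $\mu_1=s_0=1/2$, and let outcomes be independent and uniform on $[0,1]$. Call this law $P$. It satisfies conditional monotonicity with $S(d)=1\{U\le s_d(X)\}$ for an independent uniform $U$. The reduction knows the covariate distribution, but it does not know $\xi$.

**Step 5. Sampling from $P$.** Only the selection indicators of treated special observations depend on $\xi$. A special row has expected count $Nw'/n\le N/k^2$, and $N/k^2$ grows as a power of $N$. Hence w.h.p. every row occurs at most $\bar N=\lceil2N/k^2\rceil$ times.

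The coordinates of $H\zeta/\sqrt\ell$ are independent $N(\xi_r/(L\sqrt\ell),1)$ variables. Append $\bar N-1$ fresh standard normals to coordinate $r$. Apply an orthogonal matrix whose first column is constant and positive, and multiply by $\sigma=uL\sqrt{\ell\bar N}$. The result is $\bar N$ independent $N(u\xi_r,\sigma^2)$ variables. By (A.3), $\sigma\asymp LN^{-\eta}\le1/L$.

A standard logistic variable has the law of $\Sigma G'$, where $G'$ is standard normal and $\Sigma/2$ independently follows the Kolmogorov distribution (Andrews and Mallows, 1974; Stefanski, 1991). The formula
$$\Pr(\Sigma/2\le x)=\frac{\sqrt{2\pi}}x\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8x^2)}$$
gives $\Pr(\Sigma<\sigma)=o(1/N)$.

For a treated special observation $(r,e)$, take an unused variable $G\sim N(u\xi_r,\sigma^2)$ and fresh $\Sigma,G'$. Set
$$S=1\Big\{v_0+eG+\sqrt{(\Sigma^2-\sigma^2)_+}\,G'>0\Big\}.$$
These indicators are independent, with success probabilities $\Lambda(v_0+eu\xi_r)+o(1/N)$. Given $(M,\mathcal I,\tilde H)$, the simulated sample is therefore within $o(1)$ of $P^{\otimes N}$ in total variation.

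All operations take polynomial time. Rounding $u$ and $w'$ down to powers of two makes the regressors rational. The real-valued computations enter only through binary decisions, so polynomially many bits of precision change the output law by $o(1)$.

**Step 6. The regressors are admissible.** In the planted case, binomial concentration gives w.h.p.
$$|\mathcal I|\asymp|K_l|\asymp n\theta\asymp N^{a_1-\epsilon}.$$
Since $\ell\theta\lesssim N^{-\epsilon}$, w.h.p. no block contains more than $L/2$ rows of $\mathcal I$, and order $n\theta$ blocks contain exactly one. In the latter blocks $|\xi_r|=1$ throughout. Consequently
$$\max_r|\xi_r|\le L/2,\qquad n^{-1}\#\{r:\xi_r\ne0\}\asymp\ell\theta.\tag{A.4}$$

In either case, for fixed $i$, the variables $T_{ri}$ with $r\notin\mathcal I$ are independent uniform signs. Hoeffding's inequality gives $|(HT)_{ri}|\le L/2+L\sqrt\ell/2$ for all $r,i$ w.h.p. Hence $\|B\|_\infty\le1$. The ordinary type alone gives $\mathbb EBB'\succeq\frac12\mathrm{Id}$.

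For $i\ne i'$, the products $T_{ri}T_{ri'}$ with $r\notin\mathcal I$ are also independent uniform signs. Thus w.h.p.
$$|\mathbb EB_iB_{i'}|=\frac{w'}{nL^2}\Big|\sum_rT_{ri}T_{ri'}\Big|\le\frac{w(|\mathcal I|+L\sqrt n)}{nL^2}\le\frac C{kL}.$$
All other off-diagonal entries vanish.

**Step 7. The selection equation is sparse.** Take $\gamma^0=0$. Without a clique, $s_1$ is exactly $\Lambda$ of the first regressor.

With a clique, let $\mathcal K=K_1\times\dots\times K_m$. By the choice of $m$ and $\epsilon$, w.h.p. $|\mathcal K|/k$ grows as a power of $N$. Define
$$\bar\gamma=uL\sqrt\ell\;1_{\mathcal K}/|\mathcal K|,\qquad\bar T_r=\prod_{l=1}^m\Big(\frac1{|K_l|}\sum_{i\in K_l}M^l_{ri}\Big).$$
Then $\tilde T\bar\gamma=uH\bar T$, and $\bar T_r=1$ for $r\in\mathcal I$. The other $\bar T_r$ are independent and symmetric, and w.h.p. all are bounded by $L^m|\mathcal K|^{-1/2}$. Apply Hoeffding's inequality to their signs, and separately to the column signs of $\tilde H$. This gives w.h.p.
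$$\|\tilde T\bar\gamma-u\xi\|_\infty+\|\tilde H\bar\gamma\|_\infty\le2uL^{m+1}\sqrt{\ell/|\mathcal K|}\le u\sqrt{\ell/k},$$
where $\bar\gamma$ is padded with zeros in the second term.

Now replace the uniform distribution on $\mathcal K$ in $\bar\gamma$ by the empirical distribution of $k-1$ independent draws. The covariate has polynomially many support points. By Hoeffding's inequality, some draw changes the index by at most $CL\|\bar\gamma\|_1/\sqrt k$ at every one of them.

Add a coefficient $1$ on the first regressor. The resulting $\gamma^1$ is $k$-sparse and, by (A.3),
$$\sup_x|s_1(x)-\Lambda(B(x)'\gamma^1)|\le CL^2u\sqrt{\ell/k}\le CL^2N^{-\eta}\sqrt{k/N}.$$
Assumption 2 follows. Assumption 1 is immediate, since $uL\to0$.

**Step 8. The margin condition holds.** Ordinary points have $\tau>1/5$. At special points, $\xi_r$ is an integer, so $\tau\ne0$ implies $|\tau|\ge u/10$.

- If $\omega\ge\rho^\alpha$, the boundary has mass at most $w'\le\omega$. Special points with $\tau\neq0$ have mass $o(u^\alpha)$, by (A.3) and (A.4).
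- If $\omega<\rho^\alpha$, the boundary is empty. All special points together have mass $w'=o(u^\alpha)$.

This proves the margin inequality for $v\le1/5$. For larger $v$, it follows from $C_0\ge5^\alpha$. Thus w.h.p. $P\in\mathcal P_N$, and $P\in\mathcal P_N^0$ if there is no clique.

**Step 9. The bounds are separated.** With uniform outcomes and $s_0=1/2$,
$$\nu=\frac{\tau}{2(1+2\tau)}\quad\text{if }\tau\ge0,\qquad\nu=|\tau|\Big(\frac12-|\tau|\Big)\quad\text{if }\tau<0.$$
Write $\psi(y)$ for this value when $s_1=\Lambda(y)$. Then $\psi(y)=|y|/8+O(y^2)$. Without a clique, $\pi_{AT}=1/2$ and $\beta_U$ equals
$$\beta_N^0:=2(1-w')\psi(1)+2w'\psi(v_0).$$

With a clique, rows with $\xi_r=0$ contribute as before. For a row with $\xi_r\ne0$,
$$\tfrac12\sum_{e=\pm1}\psi(v_0+eu\xi_r)-\psi(v_0)=\frac{u|\xi_r|-v_0}8+O(u^2L^2)\ge\frac u{20},$$
and one of the two signs gives $\tau_-\ge u/10$. Since $\pi_{AT}\le1/2$, (A.3) and (A.4) imply
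$$\min\{\beta_U-\beta_N^0,\ \mathbb E\tau_-\}\ge c\,uw'\ell\theta\ge c\,\rho^{1+\alpha}N^{-2\epsilon-\eta}\ge\Delta.$$

Hence w.h.p. $P$ lies in $H_0$ without a clique and in $H_1$ with one. Suppose a polynomial-time test had both errors at most $1/4$ for all large $N$. Applied to the simulated sample, it would detect the clique with total error at most $1/2+o(1)$. This contradicts Hypothesis PC. ∎

### A.4 Proof of Corollary 1

For part 1, first let $a\ge a^*$, and apply Theorem 2 with $\epsilon_0/2$. An estimator violating the claim would have error $o(\Delta)$ with probability at least $3/4$ throughout $\mathcal P_N$. Rejecting when $\hat\beta>\beta_N^0+\Delta/2$ would contradict the theorem.

If $a<a^*$, use only the ordinary type of Step 4. Compare $s_1=\Lambda(1)$ with $s_1=\Lambda(1+cN^{-1/2})$. For small $c$, the two samples are within $1/4$ in total variation, by Pinsker's inequality. Their values of $\beta_U=\tau/(1+2\tau)$ differ by order $N^{-1/2}$. This proves the claim for every estimator.

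For part 2, apply Theorem 2 to the test that rejects when $\hat U\ge\beta_N^0+\Delta$. Coverage makes its error under $H_1$ at most $1/4$. Its error under $H_0$ must therefore exceed $1/4$ for infinitely many $N$. ∎

### A.5 Proof of Theorem 3

**Step 1. Uniform concentration.** We have $|\mathcal A_t|\le(2p+1)^t$. Apply Hoeffding's inequality given the covariates and treatments, and Chernoff's lower-tail inequality. W.h.p., for all $d$, $t\le N$ and $A\in\mathcal A_t$,
$$|\mathbb E_n1\{D=d,X\in A\}(S-s_d)|\le L\sqrt{tP_n^d(A)/n},\qquad P(A)\le C\big(P_n^d(A)+tL^2/n\big).\tag{A.5}$$
Indeed, each inequality fails with probability at most $2e^{-ctL^2}$. Work on this event and that of Lemma A.1. Then $\gamma^d$ satisfies (3.2), so the search has a solution, and
$$\big|\mathbb E_n1\{D=d,X\in A\}\big(\Lambda(B'\hat\gamma^d)-\Lambda(B'\gamma^d)\big)\big|\le2\sqrt zP_n^d(A)+2L\sqrt{tP_n^d(A)/n}.\tag{A.6}$$

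**Step 2. Approximating the set of large errors.** Put $\delta=\hat\gamma^d-\gamma^d$, so that $\|\delta\|_1\le2R$. Draw $t$ independent functions, each equal to $2R\operatorname{sgn}(\delta_j)B_j$ with probability $|\delta_j|/(2R)$, and to zero with the remaining probability. Their average $\bar B$ has mean $B'\delta$.

Let $\kappa_t=6R\sqrt{L/t}$. At each $x$, Hoeffding's inequality gives $|\bar B-B'\delta|\le\kappa_t$ except with probability $2N^{-9/2}$. Some draw therefore satisfies this inequality at every training point, and outside a set of $P$-measure at most $1/N$.

For that draw, $A=\{\bar B>2\kappa_t\}$ belongs to $\mathcal A_t$. Training points in $A$ have $B'\delta>\kappa_t$, and
$$P(B'\delta>3\kappa_t)\le P(A)+1/N.$$

**Step 3. A tail bound.** Let $L^3\sqrt z\le v\le2R$, and choose the least $t$ with $3\kappa_t\le v$. Then $2\le t\le N$ and $\kappa_t\asymp v$.

The indices are bounded, so the left side of (A.6) is at least $cvP_n^d(A)$. This absorbs the first term on the right. Hence
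$$P_n^d(A)\le CtL^2/(Nv^2)\le CL^7z^2/v^4.$$
By (A.5) and Step 2, the same bound holds for $P(B'\delta>v)$. The lower tail is symmetric, and both tails vanish for $v>2R$. Since $\Lambda$ is $\frac14$-Lipschitz and $|r_d|\le\sqrt z$,
$$P(|\hat\tau-\tau|>v)\le CL^7z^2/v^4\qquad\text{for all }v\ge L^3\sqrt z.\tag{A.7}$$

**Step 4. Labeling errors.** Put $\bar\rho_0=L^3\rho_0$. Then $\bar\rho_0\ge L^3\sqrt z$ and $L^7z^2\le\bar\rho_0^{4+\alpha}$. A mislabeled point has either $0<|\tau|\le2\bar\rho_0$ or $|\hat\tau-\tau|>\max(\bar\rho_0,|\tau|/2)$. Assumption 3 and integration of (A.7) give
$$\mathcal E\le C\bar\rho_0^{1+\alpha}+CL^7z^2/\bar\rho_0^3\le C\bar\rho_0^{1+\alpha},\qquad\mathcal M\le C\bar\rho_0^\alpha.$$
Apply Lemma A.2. ∎
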